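# Computing Near-Maximal Controlled Invariant Sets of Lipschitz and Hölder Control-Affine Systems in Time Nearly Linear in the State Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time control-affine systems with a box of inputs and a region of interest that is a finite union of boxes. For Lipschitz dynamics, Brown, Khajenejad, Yong and Martínez gave a finite procedure for computing a controlled invariant set that contains every $r$-robustly controlled invariant subset of the region. We obtain this guarantee, under the same assumptions, in $O(r^{-n}\log^{n+1}(2/r))$ arithmetic operations, for a fixed number $n$ of states and $m$ of inputs. This is the total cost of reaching the fixed point, whereas one sweep of an input-sampling method may test on the order of $r^{-(n+m)}$ state-input pairs. The same computation handles all levels of additive box-bounded noise, with a single feedback. For Hölder dynamics with exponent $\alpha<1$, the cost is $O(r^{-n/\alpha})$. Among algorithms that access the dynamics by point evaluations, this order is worst-case optimal, and the Lipschitz bound is optimal up to its logarithmic factor.

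## I. Introduction

A control system can be kept inside a safe region forever exactly when it starts in the *maximal controlled invariant set* of that region [2], [3]. This set rarely has a finite description, so one looks for an invariant subset that is *near-maximal*: it contains every set that can be kept invariant against additive noise of a prescribed size $r$. For controllable linear systems, invariant approximations of arbitrary precision can be computed by set iterations [4].

For nonlinear systems, Li and Liu obtained near-maximal sets by interval bisection, first for finitely many modes [5] and then for sampled continuous inputs [6]. Their margin is proportional to the sum of the state and input mesh widths [6, Lemma 2]. With $n$ states and $m$ inputs, one sweep of the iteration may therefore test on the order of $r^{-(n+m)}$ state-input pairs.

The closest work to ours is that of Brown, Khajenejad, Yong and Martínez [1], who avoid input sampling for Lipschitz control-affine systems. Their main result [1, Theorem 1] states that, with bisection tolerance $\varepsilon$, their iteration stops at a controlled invariant set that is near-maximal with $r=\rho\varepsilon$, for a constant $\rho$. It gives no bound on the running time, and each sweep solves a polytope set-difference problem for each tested box. Ye, Zhang and Xu [7] recently treated the input search by enumerating a hyperplane arrangement, again for each box in each sweep.

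Other methods save work through lazy refinement [8], sparse interconnections [9] or monotonicity [10]. For a constant input matrix, Kolarijani and Mohajerin Esfahani [11] perform one dynamic programming step in linear time. They use convex duality, which does not preserve nonconvex invariant sets.

In this paper, we show that under the assumptions of [1], and in fixed dimensions, the entire fixed point can be computed in time nearly linear in the number of state cells. The number of inputs disappears from the exponent. Our main result, Theorem 1, also weakens Lipschitz continuity to Hölder continuity and treats all robustness margins at once. It needs no differentiability in the state, no controllability, and no rank condition on the input matrix. Theorem 2 covers non-affine systems with a Lipschitz input Jacobian, and Theorem 3 gives lower bounds.

The method subdivides the reachable set of each state recursively and lets different states share pieces that nearly coincide. Such sharing is the principle of Brady's fast Radon transform [12] and of butterfly algorithms [13]; see [14] for a bounded-error version for lines in the plane. Our contribution is a construction of this kind for zonotopes that depend nonsmoothly on the state and may lose rank, with the input constraints respected exactly. The fixed point is then found by the counter technique for Horn formulas [15].

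### A. Notation

All vector norms are $\infty$-norms, matrix norms are induced, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. An interval in $\mathbb R^n$ is an axis-parallel box. We write $\oplus$ for the Minkowski sum and $\mathcal X\ominus\mathcal Y=\{x:x+\mathcal Y\subseteq\mathcal X\}$. The floor $\lfloor\cdot\rfloor$ acts componentwise, $\mathrm{Id}$ is the identity matrix, and $\mathbf 1$ is the vector of ones. For $t\in\mathbb Z^n$, let $N_s(t)=\{t'\in\mathbb Z^n:\|t'-t\|\le s\}$.

## II. Preliminaries

This section provides a rule for subdividing the input set and a rule for rounding points relative to a zonotope.

### A. Splitting Input Intervals

Two pieces will be identified after a small slide in the input space. A slide must neither leave the input set nor open a gap in it. We therefore give each piece an inner interval that it must cover and an outer interval that it may use.

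**Definition 1.** Let $c\in[0,1]^m$. Coordinate $i$ is *free* if $0<c_i<1$. The *type* of $c$ is the smallest face of $[0,1]^m$ containing it. The sets $\underline V(c)$, $\overline V(c)$, $A(c)$ and $D(c)$ are the Cartesian products with the following $i$-th factors.

| | inner $\underline V$ | outer $\overline V$ | slides $A$ | offsets $D$ |
|---|---|---|---|---|
| $c_i=0$ | $[0,4]$ | $[0,6]$ | $\{0\}$ | $\{0,5,7\}$ |
| $0<c_i<1$ | $[-2,2]$ | $[-4,4]$ | $[-1,1]$ | $\{\pm1,\pm3\}$ |
| $c_i=1$ | $[-4,0]$ | $[-6,0]$ | $\{0\}$ | $\{0,-5,-7\}$ |

These sets depend only on the type. The point $c$ is *$\ell$-admissible* if $c\in\ell\mathbb Z^m$ and $c+\ell\overline V(c)\subseteq[0,1]^m$.

The vertices $c\in\{0,1\}^m$ are $\frac18$-admissible, and their intervals $c+\frac18\underline V(c)$ cover $[0,1]^m$.

**Proposition 1.** *Let $c$ be $2\ell$-admissible. Then every $c'\in c+\ell D(c)$ is $\ell$-admissible, and*

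$$c'+\ell\big(\overline V(c')\oplus A(c')\big)\subseteq c+2\ell\,\overline V(c),\tag{1}$$

$$c+2\ell\,\underline V(c)=\bigcup_{c'\in c+\ell D(c)}\Big(c'+\ell\big(\underline V(c')\ominus A(c')\big)\Big).\tag{2}$$

*Proof.* The construction is coordinatewise, so let $m=1$.

If $c$ is free, then $c+\ell[-8,8]\subseteq[0,1]$, so every $c'$ is free. For $o\in\{\pm1,\pm3\}$, the intervals $o+[-5,5]$ lie in $[-8,8]$, and the intervals $o+[-1,1]$ have union $[-4,4]$. These are (1) and (2).

If $c=0$, then $12\ell\le1$, so $5\ell$ and $7\ell$ are free. Now (1) says that $[0,6]$, $[0,10]$ and $[2,12]$ lie in $[0,12]$, and (2) says that $[0,8]=[0,4]\cup[4,6]\cup[6,8]$. The case $c=1$ is symmetric.

Admissibility follows from (1) and $c'\in\ell\mathbb Z$. ∎

### B. Rounding Relative to a Zonotope

A *maximum-volume basis* of a matrix with $n$ rows is an $n\times n$ submatrix whose determinant has the largest absolute value. The next statement is a standard property of such bases, which are also called barycentric spanners [16].

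**Proposition 2.** *Let $M\in\mathbb R^{n\times m}$ and $\eta>0$, and let $W$ be a maximum-volume basis of $[\,M\;\;\eta\,\mathrm{Id}\,]$. Then $W$ is invertible, and:*

*(a) $\|W^{-1}(Mv+e)\|\le m\|v\|+n\|e\|/\eta$ for all $v$ and $e$.*

*(b) If $\|W^{-1}y\|\le1$, then $y=Ma+e$ with $\|a\|\le1$ and $\|e\|\le\eta$, where $a_i=0$ whenever column $i$ of $M$ is zero.*

*Proof.* We have $|\det W|\ge\eta^n$. By Cramer's rule and maximality, all entries of $W^{-1}[\,M\;\;\eta\,\mathrm{Id}\,]$ lie in $[-1,1]$, which gives (a). For (b), expand $y$ in the columns of $W$, none of which is zero, and collect separately those taken from $M$ and from $\eta\,\mathrm{Id}$. ∎

## III. Invariance Control Problem

We study the system

$$x^+=f(x,u)=f_0(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{3}$$

on a region $\Omega\subset\mathbb R^n$ that is a nonempty finite union of compact intervals. The input set is a compact interval in $\mathbb R^m$. After an affine substitution for the input, we may take $\mathcal U=[0,1]^m$.

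**Assumption 1.** There are known constants $\alpha\in(0,1]$ and $L\ge1$ such that, for all $x,x'\in\Omega$ and $u\in\mathcal U$,

$$\|f(x,u)-f(x',u)\|\le L\|x-x'\|^\alpha,\qquad\|G(x)-G(x')\|\le L\|x-x'\|^\alpha,\qquad\|G(x)\|\le L.$$

For $\alpha=1$, such an $L$ exists exactly when $f_0$ and the columns of $G$ are Lipschitz on $\Omega$, which is [1, Assumption 1].

**Definition 2.** For $d\ge0$ and $\mathcal X\subseteq\Omega$, let

$$I_d(\mathcal X)=\{x\in\mathcal X:\ f(x,u)\in\mathcal X\ominus\mathcal B_d\text{ for some }u\in\mathcal U\}.$$

The set $\mathcal X$ is *$d$-robustly controlled invariant* if $I_d(\mathcal X)=\mathcal X$, and *controlled invariant* if this holds for $d=0$. We write $I_d^\infty(\Omega)$ for the intersection of the iterates $I_d^i(\Omega)$, $i\ge0$.

**Problem 1.** Given $r\in(0,1]$, compute for every $d\ge0$ a $d$-robustly controlled invariant set $\mathcal X_d$ such that

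$$I^\infty_{d+r}(\Omega)\subseteq\mathcal X_d\subseteq I_d^\infty(\Omega),\tag{4}$$

together with a feedback that enforces the invariance.

The guarantee of [1, Theorem 1] is the case $d=0$ of (4).

**Remark 1 (Cost model).** We charge unit cost for an exact arithmetic operation, a comparison, an array access, a floor, and an evaluation of $f_0$ and $G$ at a point. Floors are applied only to numbers polynomially bounded in $1/r$. Powers and logarithms are used only to set the mesh parameters. Unless stated otherwise, constants in $O(\cdot)$ depend only on $n$, $m$, $\alpha$, $L$ and $\Omega$.

## IV. Computation of Controlled Invariant Sets

We first encode all one-step reachable sets in one small graph. We then express invariance as a condition on this graph and solve that condition for all margins in one pass. The link to (4) is the following classical fact, cf. [2].

**Lemma 1.** *The set $I_d^\infty(\Omega)$ is the largest $d$-robustly controlled invariant subset of $\Omega$.*

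*Proof.* The operator $I_d$ is monotone, so every such subset lies in all the iterates. The iterates are nested, and they are compact because $f$ is continuous and $\mathcal U$ is compact. For $x\in I_d^\infty(\Omega)$, the sets $\{u\in\mathcal U:f(x,u)+\mathcal B_d\subseteq I_d^i(\Omega)\}$ are nonempty, compact and nested. Any $u$ in their intersection satisfies $f(x,u)+\mathcal B_d\subseteq I_d^\infty(\Omega)$. ∎

### A. Graph Approximation of Reachable Sets

Set $h=r/6$ and $\nu=\lceil h(L/h)^{1/\alpha}\rceil$. We use coarse and fine cells,

$$C_t=h\,(t+[0,1]^n),\qquad K_z=\tfrac h\nu\,(z+[0,1]^n),\qquad t,z\in\mathbb Z^n,$$

so that $C_t$ is the union of the $K_z$ with $\lfloor z/\nu\rfloor=t$. Let $Z=\{z:K_z\cap\Omega\ne\emptyset\}$, and choose $x_z\in K_z\cap\Omega$ for each $z\in Z$. Then $|Z|=O(r^{-n/\alpha})$, and

$$\|f(x,u)-f(x_z,u)\|\le h\qquad\text{for all }x\in K_z\cap\Omega,\ u\in\mathcal U.\tag{5}$$

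The graph has levels $j=0,\dots,J$, where $J=\lceil\log_2(L/h)\rceil$. Level $j$ has scale $\ell_j=2^{-j-3}$. For $j\ge1$, put

$$\eta_j=\begin{cases}h/(32LJ),&\alpha=1,\\ h/(32Lj^2),&\alpha<1,\end{cases}\qquad\qquad\delta_j=\eta_j/\ell_j.$$

These choices give

$$8L\sum_{j=1}^J\eta_j\le\frac h2,\qquad 4L\ell_J\le\frac h2.\tag{6}$$

A *patch* of level $j$ is a pair $(x,c)$ with $x\in\Omega$ and $c$ being $\ell_j$-admissible. It stands for the states reached from $x$ by inputs within distance of order $\ell_j$ from $c$. To know the shape of this set to accuracy of order $\eta_j$, it suffices to know $G(x)$ to accuracy of order $\delta_j$. As patches shrink, more states can therefore share them. Algorithm 1 carries out this sharing.

---

**Algorithm 1:** Reachability graph

1. For each $z\in Z$, evaluate $f_0$ and $G$ at $x_z$. Create a *source* $z$ with edges to the level-0 nodes $(x_z,c)$, $c\in\{0,1\}^m$.
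2. For $j=1,\dots,J$:
   - For each node $(x,c)$ of level $j-1$, form its *children* $(x,c+\ell_jo)$, $o\in D(c)$.
   - Divide all children $(x,c)$ into *groups* according to the type of $c$ and the vector $\lfloor x/\delta_j^{1/\alpha}\rfloor$.
   - In each group, choose a member $(\hat x,\hat c)$. Let $S$ be $G(\hat x)$ with the columns of the non-free coordinates of $\hat c$ set to zero. Let $W$ be a maximum-volume basis of $[\,\ell_jS\;\;\eta_j\mathrm{Id}\,]$.
   - Give each member $(x,c)$ the *key* $\lfloor W^{-1}(f(x,c)-f(\hat x,\hat c))\rfloor$.
   - Among children with the same group and key, choose one as their *representative*. The representatives are the nodes of level $j$.
   - For each child, add an edge from its parent to its representative.
3. The nodes $(x,c)$ of level $J$ are the *leaves*. Give each the *index* $\lfloor f(x,c)/h\rfloor$.

---

By Proposition 1, every child is a patch. Every state that occurs is one of the $x_z$, so no evaluations are needed after step 1. We first bound the error caused by one replacement.

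**Lemma 2.** *Let $(x,c)$ be a child of level $j$ with representative $(x',c')$. There is a slide $a\in A(c)$, computable in $O(1)$ operations, such that*

$$\|f(x,c+\ell_j(w-a))-f(x',c'+\ell_jw)\|\le8L\eta_j\qquad\text{for all }w\in\overline V(c').$$

*Proof.* We omit the subscript $j$. The keys agree, so $\|W^{-1}(f(x,c)-f(x',c'))\|\le1$. Proposition 2(b) gives

$$f(x,c)-f(x',c')=\ell Sa+e=\ell G(\hat x)a+e,\qquad a\in A(c),\quad\|e\|\le\eta.$$

By (3), the difference to be estimated equals

$$e+\ell\,(G(x)-G(x'))\,w+\ell\,(G(\hat x)-G(x))\,a.$$

Within a group, the values of $G$ differ by at most $L\delta$. Since $\|w\|\le6$, $\|a\|\le1$ and $\ell\delta=\eta$, the norm is at most $(1+7L)\eta\le8L\eta$. ∎

The next lemma removes $m$ from the exponent. Define

$$T_\alpha(r)=\begin{cases}r^{-n}\log^{n+1}(2/r),&\alpha=1,\\ r^{-n/\alpha},&\alpha<1.\end{cases}$$

**Lemma 3.** *The graph has $O(T_\alpha(r))$ vertices and edges, and Algorithm 1 builds it in $O(T_\alpha(r))$ operations.*

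*Proof.* Fix a level $j\ge1$. There are $3^m$ types, and hence $O(1+\delta_j^{-n/\alpha})$ groups. For a member $(x,c)$ of a group, $c-\hat c$ vanishes in the non-free coordinates. Therefore

$$f(x,c)-f(\hat x,\hat c)=(\ell_jS)\,\frac{c-\hat c}{\ell_j}+e,\qquad e=f(x,c)-f(\hat x,c),$$

where $\|c-\hat c\|\le1$ and $\|e\|\le L\delta_j=L\eta_j/\ell_j$. Proposition 2(a) gives

$$\|W^{-1}(f(x,c)-f(\hat x,\hat c))\|\le(m+nL)/\ell_j.$$

Each group thus has $O(\ell_j^{-n})$ possible keys, whatever the rank or conditioning of $S$. The number of nodes of level $j$ is

$$O\big((1+\delta_j^{-n/\alpha})\,\ell_j^{-n}\big)=O\big(2^{jn}+\eta_j^{-n/\alpha}\,2^{-jn(1/\alpha-1)}\big).\tag{7}$$

The first terms sum to $O(h^{-n})$. If $\alpha=1$, the second terms sum to $O(h^{-n}J^{n+1})$. If $\alpha<1$, they sum to

$$O\Big(h^{-n/\alpha}\sum_{j\ge1}j^{2n/\alpha}\,2^{-jn(1/\alpha-1)}\Big)=O(h^{-n/\alpha}).$$

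The sources and level 0 add $O(|Z|)$ vertices. Every vertex has at most $4^m$ outgoing edges.

The group labels and keys range over known integer boxes, with a total number of combinations bounded by (7). Arrays of that size give the group and the representative of each child in $O(1)$ operations. Each $W$ is found by comparing $\binom{n+m}{n}$ determinants. ∎

We now show that the graph describes every reachable set to accuracy $O(h)$.

**Lemma 4.** *Let $z\in Z$.*

*(a) Every path from $z$ to a leaf, with index $t$ say, determines an input $u\in\mathcal U$ such that*

$$f(x,u)\in C_t\oplus\mathcal B_{2h}\qquad\text{for all }x\in K_z\cap\Omega.\tag{8}$$

*(b) For every $u\in\mathcal U$, some leaf reachable from $z$ has an index $t$ satisfying (8).*

*Proof.* Consider an edge from a node $(x,c)$ of level $j-1$ to a node $(x',c')$ of level $j$. Let it come from the child $(x,c+\ell_jo)$, with slide $a$. The points $c+\ell_jo$ and $c'$ have the same type. For $w'\in\overline V(c')$, set

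$$w=(o+w'-a)/2,\tag{9}$$

so that $c+\ell_{j-1}w=(c+\ell_jo)+\ell_j(w'-a)$. Then $w\in\overline V(c)$ by (1), and Lemma 2 gives

$$\|f(x,c+\ell_{j-1}w)-f(x',c'+\ell_jw')\|\le8L\eta_j.\tag{10}$$

For (a), start with $w'=0$ at the leaf and apply (9) backward along the path. At its level-0 node $(x_z,c)$ we obtain $w\in\overline V(c)$, and so $u=c+\ell_0w\in\mathcal U$. By (10) and (6), $f(x_z,u)$ is within $h/2$ of the value of $f$ at the leaf, which lies in $C_t$. Now (5) gives (8).

For (b), write $u=c+\ell_0w$ with $c\in\{0,1\}^m$ and $w\in\underline V(c)$. Suppose that we have reached a node $(x,c)$ of level $j-1$ with a vector $w\in\underline V(c)$. By (2), it has an edge to some node $(x',c')$ for which $2w=o+v$ with $v\in\underline V(c')\ominus A(c')$. Then $w'=v+a$ lies in $\underline V(c')$ and satisfies (9), so (10) holds.

Continuing, we reach a leaf $(x^*,c^*)$ with $w^*\in\underline V(c^*)$, and

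$$\|f(x_z,u)-f(x^*,c^*)\|\le8L\sum_{j=1}^J\eta_j+L\ell_J\|w^*\|\le h$$

by (6). Again (5) gives (8). ∎

### B. Interval Approximation of Robust Invariance

For $E\subseteq Z$, define

$$\mathcal X(E)=\bigcup_{z\in E}(K_z\cap\Omega),\qquad E^\circ=\{t:\ C_t\subseteq\Omega,\text{ and }z\in E\text{ whenever }\lfloor z/\nu\rfloor=t\}.$$

Thus $\mathcal X(E)$ is a finite union of compact intervals, and it contains $C_t$ for every $t\in E^\circ$.

**Definition 3.** Let $k\ge0$ be an integer. A set $E\subseteq Z$ is *$k$-closed* if every $z\in E$ has a path to a leaf whose index $t$ satisfies $N_{k+2}(t)\subseteq E^\circ$. Such a path is a *witness* for $z$.

Unions of $k$-closed sets are $k$-closed, so there is a largest one, denoted $E_k$. Clearly $E_{k+1}\subseteq E_k$.

**Lemma 5.** *If $z\in E_k$ and $u$ is the input determined by a witness for $z$ in $E_k$, then $f(x,u)+\mathcal B_{kh}\subseteq\mathcal X(E_k)$ for all $x\in K_z\cap\Omega$. Moreover,*

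$$I^\infty_{(k+5)h}(\Omega)\subseteq\mathcal X(E_k)\subseteq I^\infty_{kh}(\Omega).$$

*Proof.* By (8),

$$f(x,u)+\mathcal B_{kh}\subseteq C_t\oplus\mathcal B_{(k+2)h}=\bigcup_{t'\in N_{k+2}(t)}C_{t'}\subseteq\mathcal X(E_k).$$

This proves the first claim and, by Lemma 1, the right inclusion.

For the left inclusion, let $\mathcal Y=I^\infty_{(k+5)h}(\Omega)$ and $E=\{z:K_z\cap\mathcal Y\ne\emptyset\}$. Given $z\in E$, choose $x\in K_z\cap\mathcal Y$. By Lemma 1, some $u\in\mathcal U$ satisfies $f(x,u)+\mathcal B_{(k+5)h}\subseteq\mathcal Y$. Let $t$ be given by Lemma 4(b). Since $C_t$ has diameter $h$, we have $C_t\subseteq f(x,u)+\mathcal B_{3h}$, and so

$$C_t\oplus\mathcal B_{(k+2)h}\subseteq\mathcal Y.$$

Hence $N_{k+2}(t)\subseteq E^\circ$. Thus $E$ is $k$-closed, and $\mathcal Y\subseteq\mathcal X(E)\subseteq\mathcal X(E_k)$. ∎

### C. Near-Maximal Controlled Invariant Sets

Repeated sweeps of the graph would multiply the cost by the number of iterations and by the number of margins. Algorithm 2 avoids both factors by deleting each vertex only once.

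Let $\Lambda\subset\mathbb Z^n$ be an integer box with sides $O(1/h)$ that contains $N_1(\lfloor z/\nu\rfloor)$ for every $z\in Z$. To *mark* a set means to mark its points in $\Lambda$. Marks are never removed.

---

**Algorithm 2:** Invariant sets for all margins

1. Set $E\gets Z$. Delete the leaves whose index lies outside $\Lambda$, as part of round 0.
2. For $k=0,1,\dots$, as long as $E\ne\emptyset$, perform *round $k$*:
   - **Widen.** If $k=0$, mark $N_2(t)$ for all $t\in\Lambda\setminus Z^\circ$. If $k\ge1$, mark $N_1(t)$ for all $t$ first marked in round $k-1$.
   - **Propagate.** Apply these rules until neither applies:
     - Delete a leaf whose index is marked.
     - Delete a non-leaf vertex whose successors have all been deleted, and record an edge to the successor deleted last. If the vertex is a source $z$, also remove $z$ from $E$, set $\lambda(z)\gets k$, and mark $N_{k+2}(\lfloor z/\nu\rfloor)$.
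3. For each $z\in Z$, return $\lambda(z)$ and the input $u_z$ that Lemma 4(a) assigns to the path of recorded edges from $z$.

---

**Lemma 6.** *Algorithm 2 uses a number of operations linear in the size of the graph, plus $O(h^{-n}\log(1/h))$. For every $k\ge0$, we have $E_k=\{z:\lambda(z)>k\}$, and the recorded path from each $z\in E_k$ is a witness for $z$ in $E_k$.*

*Proof.* We first show that, during the propagation of round $k$, the marked set is

$$\Lambda\cap\bigcup_{t\in\Lambda\setminus E^\circ}N_{k+2}(t).\tag{11}$$

This holds after the widening of round 0. Removing $z$ from $E$ replaces $E^\circ$ by $E^\circ\setminus\{\lfloor z/\nu\rfloor\}$, so the second rule preserves (11). At the start of round $k\ge1$, the neighbors of points marked before round $k-1$ are already marked. Widening therefore adds all neighbors of the marked set in $\Lambda$. Since $\Lambda$ is a box, this raises the radius in (11) by one.

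A cube centered in $\Lambda$ that leaves $\Lambda$ meets its outermost layer, which is disjoint from $Z^\circ$. Hence (11) implies, for every $t\in\mathbb Z^n$,

$$t\in\Lambda\text{ and }t\text{ is unmarked}\iff N_{k+2}(t)\subseteq E^\circ.\tag{12}$$

At the end of round $k$, each remaining source has a path to a remaining leaf. By (12), $E$ is then $k$-closed, so $E\subseteq E_k$.

Conversely, $E_k\subseteq E$ at the start of round $k$, by induction on $k$. As long as this inclusion holds, (12) shows that the leaf of a witness for any $z\in E_k$ has not been deleted. Then no vertex of that witness can be deleted. So no element of $E_k$ is removed in round $k$, and the round ends with $E=E_k$. Since $E_k$ is empty once $2k+5$ exceeds the side lengths of $\Lambda$, there are $O(1/h)$ rounds.

A non-leaf vertex is deleted in the same round as its last successor. The recorded path from $z$ therefore ends at a leaf deleted in round $\lambda(z)$. That leaf remains at the end of every round $k<\lambda(z)$, so the path is a witness in $E_k$ by (12).

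For the cost, store the leaves in lists by index. At each vertex keep its incoming edges and a count of its edges to remaining successors, as in [15]. All deletions then take linear time. All inputs $u_z$ are obtained by evaluating (9) once per non-leaf node, along its recorded edge, from the leaves upward.

It remains to count the marking, which we do with overlapping power-of-two cubes as in [17]. There are $O(|Z|+|\Lambda|)$ requests, each for an integer cube of side $O(1/h)$ centered in $\Lambda$. A cube whose side has between $2^i$ and $2^{i+1}$ points is a union of $2^n$ cubes of side $2^i$. Keep a flag for every cube with a power-of-two side that can arise. There are $O(h^{-n}\log(1/h))$ such cubes.

To mark one of them, do nothing if it is flagged. Otherwise, flag it and recurse on its $2^n$ subcubes of half the side, down to single points. Each cube is expanded at most once, which gives the stated bound. ∎

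From the output of Algorithm 2, define

$$\mathcal X_d=\mathcal X\big(\{z\in Z:\lambda(z)>\lceil d/h\rceil\}\big),\qquad d\ge0.$$

For $x\in\Omega$, set $\kappa(x)=u_z$, where $z$ maximizes $\lambda$ among the at most $2^n$ cells $K_z$ containing $x$. Ties are broken in a fixed order. We can now state the main result.

**Theorem 1.** *Let $\Omega$ be a finite union of compact intervals, let system (3) satisfy Assumption 1, and let $0<r\le1$. Algorithms 1 and 2 terminate after $O(r^{-n/\alpha})$ evaluations of the dynamics. Their total number of operations is*

$$O\big(r^{-n}\log^{n+1}(2/r)\big)\ \text{ if }\alpha=1,\qquad\quad O\big(r^{-n/\alpha}\big)\ \text{ if }\alpha<1.$$

*For every $d\ge0$, the set $\mathcal X_d$ is a finite union of compact intervals satisfying*

$$I^\infty_{d+r}(\Omega)\subseteq\mathcal X_d\subseteq I_d^\infty(\Omega).$$

*It is $d$-robustly controlled invariant under the feedback $\kappa:\Omega\to\mathcal U$, which does not depend on $d$:*

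$$f(x,\kappa(x))\in\mathcal X_d\ominus\mathcal B_d\qquad\text{for all }x\in\mathcal X_d.$$

*Proof.* The dynamics are evaluated at $|Z|$ points. The operation count follows from Lemmas 3 and 6, since $h^{-n}\log(1/h)=O(T_\alpha(r))$.

Let $k=\lceil d/h\rceil$. Then $\mathcal X_d=\mathcal X(E_k)$ by Lemma 6. Also $kh\ge d$ and $(k+5)h\le d+6h=d+r$. As $I_d^\infty(\Omega)$ decreases with $d$, Lemma 5 gives the two inclusions.

If $x\in\mathcal X_d$, the cell $z$ that defines $\kappa(x)$ has $\lambda(z)>k$. Its recorded path is a witness in $E_k$ by Lemma 6, so Lemma 5 gives the last claim. ∎

Taking $\alpha=1$, $d=0$ and $r=\rho\varepsilon$ yields the guarantee of [1, Theorem 1], with finite termination replaced by an explicit, nearly linear cost.

**Remark 2 (Sets of inputs).** Unlike [1], we do not list the safe inputs of each cell as polytopes. They are available implicitly. For $x\in\mathcal X_0$, whether a given input keeps the state in $\mathcal X_0$ is decided by one evaluation of $f$ and $O(1)$ lookups of $\lambda$. In addition, every witness gives an input that is valid on its whole cell.

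A small change to Algorithm 1 accommodates systems that are not affine in the input.

**Theorem 2.** *Let $\Omega$ and $\mathcal U$ be as in Section III. Suppose that $f:\Omega\times\mathcal U\to\mathbb R^n$ and its input Jacobian $\partial_uf$ are Lipschitz in $(x,u)$ with known constants, and that both can be evaluated at unit cost. Let*

$$q=m-\min_{\Omega\times\mathcal U}\operatorname{rank}\partial_uf.$$

*For $0<r\le1$, sets $\mathcal X_d$ and a feedback $\kappa$ with the properties in Theorem 1 can be computed in*

$$O\big(r^{-n-q/2}\log^{n+q/2+1}(2/r)\big)$$

*operations, with a constant that may depend on $f$.*

*Proof.* See the Appendix. ∎

The exponent is $n$ if $\partial_uf$ has full column rank everywhere, and it never exceeds $n+m/2$.

## V. Examples and Comparisons

Two families of examples show that the exponents in Theorem 1 cannot be lowered. The first uses the standard hidden-bump argument, cf. [18]. The second bounds the size of the output, so it also applies to algorithms that use inclusion functions or formulas for the dynamics. Call $\mathcal X$ an *$r$-solution* if $I_r^\infty(\Omega)\subseteq\mathcal X\subseteq I_0^\infty(\Omega)$.

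**Theorem 3.** *Fix $n,m\ge1$.*

*(a) Let $\alpha\in(0,1]$, $\Omega=[0,1]^n\cup[2,3]^n$ and $0<r\le1/4$. Consider an algorithm, possibly randomized, that accesses the dynamics only by point evaluations. Suppose that it returns an $r$-solution with probability at least $2/3$ for every system (3) satisfying Assumption 1 with $L=1$. Then on some such system its expected number of evaluations is at least $\frac13\,2^{-n}(2r)^{-n/\alpha}$.*

*(b) For every $\gamma<n$, there is a real analytic system (3) on $\Omega=[-1,1]^n$ such that, for all sufficiently small $r$, every $r$-solution has at least $r^{-\gamma}$ connected components.*

*Proof.* In both parts we take $G=0$.

(a) Let $f_0=\frac12\mathbf 1$ on $[0,1]^n$ and $f_0=(1+r)\mathbf 1$ on $[2,3]^n$. Then $I_0^\infty(\Omega)=[0,1]^n$. Put $R=(2r)^{1/\alpha}\le1/2$, and choose at least $(2R)^{-n}$ points $\xi\in[2,3]^n$ at mutual distance at least $2R$. Define

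$$f_0^\xi(x)=f_0(x)-\max\{0,\ 2r-\|x-\xi\|^\alpha\}\,\mathbf 1.$$

All these systems satisfy Assumption 1 with $L=1$. The map $f_0^\xi$ differs from $f_0$ only on the open ball of radius $R$ about $\xi$, and these balls are disjoint.

Since $f_0^\xi(\xi)=(1-r)\mathbf 1$, the set $[0,1]^n\cup\{\xi\}$ is $r$-robustly invariant for $f_0^\xi$. The output therefore contains $\xi$ with probability at least $2/3$ for $f_0^\xi$, and at most $1/3$ for $f_0$. With the same random choices, the two runs agree unless the run on $f_0$ evaluates the dynamics in the ball about $\xi$. That event has probability at least $1/3$. Summing over $\xi$ proves the bound.

(b) For an integer $P\ge2$, let $\omega=4\pi P$, $\phi(s)=1-\cos\omega s$ and $f_0(x)=(\phi(x_1),\dots,\phi(x_n))$. Then $I_0^\infty(\Omega)=\mathcal K^n$, where $\mathcal K$ is the set of points whose $\phi$-orbit stays in $[-1,1]$.

The $P$ disjoint intervals $[\frac{2i}{4P},\frac{2i+1}{4P}]$, $0\le i<P$, lie in $[0,\frac12]$, and $\phi$ maps each of them increasingly onto $[0,2]$. Let $H_0=\{0\}$, and let $H_{j+1}$ consist of the preimages of $H_j$ in these intervals. Then $|H_j|=P^j$.

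Between any two points of $H_j$ lies a point outside $\mathcal K$. If they belong to different intervals, $\phi$ takes the value $2$ between them. Otherwise their images are distinct points of $H_{j-1}$, and the claim follows by induction and the intermediate value theorem.

Put $\beta_j=\omega^{-2}(2\omega)^{-j}$. Since $|\phi'|\le\omega$, for $j\ge1$ the map $\phi$ sends the $\beta_j$-neighborhood of $H_j$ into the $\beta_{j-1}/2$-neighborhood of $H_{j-1}$. Since $0\le\phi(s)\le\omega^2s^2/2$, it sends $[-\beta_0,\beta_0]$ into $[0,\beta_0/2]$. Hence

$$\bigcup_{j=0}^k\big(H_j\oplus[-\beta_j,\beta_j]\big)\subseteq[-1,1]$$

is $r$-robustly invariant for $\phi$ whenever $r\le\beta_k/2$. Its $n$-fold product is then $r$-robustly invariant for $f_0$.

Every $r$-solution thus contains the $P^{kn}$ points of $H_k^n$, which lie in different components of $\mathcal K^n$. For the largest $k$ with $r\le\beta_k/2$, this number is at least a constant times $r^{-n\log P/\log(8\pi P)}$. It remains to choose $P$ so that $n\log P/\log(8\pi P)>\gamma$. ∎

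Table I compares the methods at a common margin $r$. The first two rows count the tests in one sweep when the bisection reaches full resolution.

**Table I.** Worst-case work for fixed $n$ and $m$.

| Method | Dynamics | Work |
|---|---|---|
| Li and Liu [6] | Lipschitz | order $r^{-(n+m)}$ inclusion tests per sweep |
| Brown et al. [1] | Lipschitz, control-affine | order $r^{-n}$ set-difference problems per sweep |
| Theorem 1 | Lipschitz, control-affine | $O(r^{-n}\log^{n+1}(2/r))$ operations in total |
| Theorem 1 | $\alpha$-Hölder with $\alpha<1$, control-affine | $O(r^{-n/\alpha})$ operations in total |
| Theorem 3(a) | $\alpha$-Hölder with $\alpha\le1$, control-affine | at least order $r^{-n/\alpha}$ point evaluations |

These comparisons are asymptotic, and we report no numerical experiments. The constants in our bounds grow at least exponentially with $n$ and $m$. Adaptive bisection may be faster at moderate precision or when the invariant set is simple.

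## VI. Conclusion

For Lipschitz and Hölder control-affine systems with box inputs, in fixed dimensions, near-maximal controlled invariant subsets of a finite union of boxes can be computed in time nearly linear in the size of the state grid. One computation covers all robustness margins and supplies one feedback for all of them. In the point-evaluation model, the worst-case order is optimal for $\alpha<1$. For $\alpha=1$, a factor $\log^{n+1}(2/r)$ remains between the upper and lower bounds. We leave open whether this factor can be removed, and whether the dependence of the constant on $m$ can be made polynomial.

## Appendix

### A. Proof of Theorem 2

Write $G(x,u)=\partial_uf(x,u)$. Let $L\ge1$ bound $\|G\|$ and the Lipschitz constants of $f$ and $G$. We use the parameters for $\alpha=1$, so all $\eta_j$ equal $\eta=h/(32LJ)$. Since $\ell_J>h/(16L)$, we have $\delta_j\le1$.

Fix a level $j\ge1$ and omit its subscript. Put $s=\min\{\ell,\delta\}$ and $b=\max\{\ell,\delta\}$, so that $sb=\eta$ and $\sqrt\eta\le b\le1$. We evaluate $f$ and $G$ at each patch as needed, and change Algorithm 1 in two ways:

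1. Children $(x,c)$ are grouped by the type of $c$, by $\lfloor x/\delta\rfloor$ and by $\lfloor c/\delta\rfloor$.
2. The matrix $S$ is $G(\hat x,\hat c)$ with its non-free columns set to zero, and $W$ is a maximum-volume basis of $[\,sS\;\;\eta\,\mathrm{Id}\,]$.

*Accuracy.* Let $(x',c')$ represent $(x,c)$. Proposition 2(b), after rescaling the coefficient vector by $s/\ell$, gives

$$f(x,c)-f(x',c')=\ell G(\hat x,\hat c)a+e,\qquad a\in A(c),\quad\ell\|a\|\le s,\quad\|e\|\le\eta.$$

For $w\in\overline V(c)$ and $v=w-a$,

$$\begin{aligned}f(x,c+\ell v)-f(x',c'+\ell w)=e&+\ell\int_0^1\big[G(x,c+\theta\ell v)-G(x',c'+\theta\ell v)\big]v\,d\theta\\&+\ell\int_0^1\big[G(\hat x,\hat c)-G(x',c'+\ell(v+\theta a))\big]a\,d\theta.\end{aligned}$$

The convex set $\overline V(c)\oplus A(c)\subseteq[-6,6]^m$ contains $0$, $v$ and $w$. Both patches are children of the same type, so all inputs in this formula lie in $\mathcal U$ by (1).

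The first integral term has norm at most $6L\ell\delta=6L\eta$. The second has norm at most $L(\delta+6\ell)s\le7L\eta$. Thus Lemma 2 holds with $14L\eta$ in place of $8L\eta$. Since $14LJ\eta\le h/2$, the proofs of Lemmas 4, 5 and 6 apply with this constant.

*Size.* Consider a type with $k$ free coordinates. Since $c\in\ell\mathbb Z^m$, there are $O(\delta^{-n}b^{-k})$ groups of this type.

Let $\sigma=\max\{k-q,0\}$. The free columns of $G$ have rank at least $\sigma$ at every point of $\Omega\times\mathcal U$. By continuity and compactness, the largest absolute value of their $\sigma\times\sigma$ minors is bounded below by some $\mu>0$, where the empty minor equals 1. Completing such a minor with columns of $\eta\,\mathrm{Id}$ shows that

$$|\det W|\ge\mu s^\sigma\eta^{n-\sigma}=\mu\eta^nb^{-\sigma}.$$

Within a group, $\|f(x,c)-f(\hat x,\hat c)\|\le L\delta$, and each column of $W$ has norm at most $L\delta$. The disjoint cells $W(i+[0,1)^n)$ of the keys $i$ that occur therefore lie in $\mathcal B_{(n+1)L\delta}$. Comparing volumes, a group has $O(\delta^n\eta^{-n}b^\sigma)$ keys. Since $k-\sigma\le q$, the number of nodes of this type at this level is

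$$O\big(\eta^{-n}b^{\sigma-k}\big)=O\big(\eta^{-n-q/2}\big).$$

Group labels and keys consist of $O(1)$ integers of magnitude $O(1/\eta)$; for the keys, this follows from Proposition 2(a). Radix sorting finds the groups and representatives in time linear in the number of children, plus $O(1/\eta)$ per level. Summing over types and levels gives $O(J\eta^{-n-q/2})$ operations. The proof is completed as for Theorem 1. ∎
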